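# How robust are model-based bootstrap schemes for supremum-type tests? Bounds that match up to logarithms

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* Primary 62G09, 62M10; secondary 60G70.
*Keywords and Phrases.* Bootstrap, level error, lower bound, nonparametric autoregression, whitening by windowing.

ABSTRACT. A model-based bootstrap ignores part of the dependence in a time series. We determine, up to logarithms, what this costs for the supremum over a cube of kernel-weighted autoregression errors. The $d$ lags are fixed, the bandwidths $h_i$ decrease polynomially in the sample size $T$, and $Th_1\cdots h_d$ grows polynomially. We assume exponential $\beta$-mixing, bounded backward conditional densities, an exponential moment, and positivity and Hölder conditions on a marginal distribution. The Kolmogorov distance between the supremum and its counterpart for independent data is then at most $h_1\cdots h_d$ times a power of $\log T$. Conversely, for every $r$ we construct two such processes with the same law of $r$ consecutive observations, for which the laws of the supremum differ by at least a constant times $h_1\cdots h_d\log T$. An example shows that for $d\ge2$ the supremum can be polynomially more robust than the value at a single point.

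## 1. INTRODUCTION

A bootstrap for time series must decide how much of the dependence to imitate. Block methods (Künsch, 1989) imitate more of it as the sample grows. A regression bootstrap or a Markov chain of fixed order stops at a finite-dimensional marginal distribution. For kernel estimators this is often enough, because visits to a small window are rarely close in time. Robinson (1983) proved this pointwise, and Hart (1996) named the effect "whitening by windowing".

Tests and confidence bands require a uniform version of the principle. Neumann (1998) obtained one for densities, and Neumann and Kreiss (1998) for correctly specified autoregressions. Related bootstrap and extreme value results are due to Paparoditis and Politis (2001) and Liu and Wu (2010). Our starting point is Neumann (1997), who made no structural assumption on the process. He coupled kernel sums in $d$ lagged variables with those of an independent regression sample, with relative error $\sqrt{h_d}\log T+T^{-\delta}$ for a small $\delta>0$, and used this to justify finite order schemes for supremum-type tests. This leaves open how large the resulting error in level is, and whether a higher order reduces it.

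Gaussian approximation offers a second route. Rates of order $n^{-1/2}$, up to logarithms, are now known over rectangles for arbitrary covariances. See Chernozhukov, Chetverikov, Kato and Koike (2026) and Lopes and Masini (2026) for independent data, and Jirak, Peer and Wu (2026) for time series. For kernel sums these bounds are at best of order $(TH)^{-1/2}$, where $H=h_1\cdots h_d$. The two Gaussian laws must then still be compared.

In the present paper we show, under the conditions of Section 2, that the worst-case error is $H$ up to logarithms. The upper bound has no term in $(TH)^{-1}$. It holds with as few as $T^\delta$ observations per window, and it is smaller than $(TH)^{-1/2}$ once $H$ is polynomially smaller than $T^{-1/3}$. For $d\ge2$ it cannot follow from any bound valid for all rectangles, since it fails at a single point. The lower bound holds for the same bandwidths and applies to every approximation determined by a marginal distribution of fixed order.

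Several ideas in the proofs are borrowed. We let the summands already replaced in a Lindeberg scheme do the smoothing, as in Lopes (2022), and we split a smooth component off their law, as in Bally and Caramellino (2016). The derivative bound for Gaussian measures of polytopes is due to Fang, Koike, Liu and Zhao (2023). That dependence affects a maximum through pairs of high values goes back to Berman (1964).

Section 2 contains the two bounds and Section 3 their consequences for bootstrap tests. All proofs are in the Appendix.

## 2. The error of whitening by windowing for the supremum

Fix lags $1\le l_1<\dots<l_d$ and put
$$\underline X_t=(X_{t-l_1},\dots,X_{t-l_d}),\qquad m(z)=E(X_t\mid \underline X_t=z),\qquad \varepsilon_t=X_t-m(\underline X_t).$$
With $w(x,z)=\prod_iK((x_i-z_i)/h_i)$, we study
$$S(x)=\sum_{t=1}^Tw(x,\underline X_t)\varepsilon_t,\qquad W_T=\sup_{x\in[0,1]^d}|S(x)|.$$
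This is statistic (3.6) of Neumann (1997) under a simple hypothesis, restricted to a cube.

For a law $Q$ on $\mathbb R^d\times\mathbb R$, define $S^Q$ and $W_T^Q$ in the same way from $T$ independent pairs with law $Q$. Let $P$ be the law of $(\underline X_t,\varepsilon_t)$, so that $W_T^P$ belongs to the corresponding regression model. We write $d_K$ for the Kolmogorov distance, $H=h_1\cdots h_d$ and $N=TH$. Let $U$ be a closed cube containing $[0,1]^d$ in its interior.

**(A1)** $\{X_t\}$ is strictly stationary, and its $\beta$-mixing coefficients $\beta(n)$ decay exponentially.

**(A2)** Given $\sigma(X_s:s\ge t)$, the variable $X_{t-1}$ has a density bounded by a constant.

**(A3)** Either (a) $\varepsilon_t$ has moments of all orders, or (b) $Ee^{c|\varepsilon_t|}<\infty$ for some $c>0$.

**(A4)** The density $p(z,y)$ of $(\underline X_t,X_t)$ is bounded away from zero on $U\times J$ for some nondegenerate interval $J$. The function $v(z)=\int(y-m(z))^2p(z,y)\,dy$ is Hölder continuous on $U$ with exponent $\nu\in(0,1]$.

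**(A5)** $K$ is Lipschitz, vanishes outside $[-1,1]$ and has integral one. For some $\delta>0$, $\max_ih_i\le T^{-\delta}$ and $N\ge T^\delta$.

Conditions (A1), (A2) and (A3)(a) are Neumann's. We add (A4) and the polynomial decay of the bandwidths. Put $\kappa=2d/\nu+4d+15$ and
$$L=\lceil T^\gamma\rceil\ \text{ in case (a)},\qquad L=\lceil(\log T)^2\rceil\ \text{ in case (b)},$$
where $\gamma\in(0,\delta/(2\kappa))$ is arbitrary.

**2.1. The error at a single point.** Consecutive lag vectors can share all coordinates but one. A visit to a window near the diagonal is then repeated with a probability of order $h$, whatever the dimension.

**Proposition 2.1.** *Let $d\ge2$, $l_i=i$, $h_i=h$, and assume (A5). The stationary process $X_t=\frac12X_{t-d-1}+\zeta_t$ with independent standard normal $\zeta_t$ satisfies (A1), (A2), (A3)(b) and (A4). At $x=(1,\dots,1)$, for some $c>0$ and all large $T$,*
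$$d_K\big(|S(x)|,|S^P(x)|\big)\ge c\,h/(\log T)^4 .$$

**2.2. The error for the supremum.** We first explain informally, ignoring logarithms, why the supremum does better. Replace the summands one at a time by independent copies. Dependence enters through second differences, formed with two summands that are close in time.

Such a difference vanishes unless $|S|$ is near the critical value at both locations. For distant locations this has probability $H^2$. For neighbouring locations it has probability $H$, but by (A2) two lag vectors are neighbours only with probability $H$. The $t$ summands already replaced smooth the second difference down to $1/(tH)$. The total is therefore $\sum_tH^2/(tH)$.

**Theorem 2.1.** *Suppose that (A1) to (A5) hold. Then*
$$d_K(W_T,W_T^P)=O(HL^\kappa).$$
*Thus the distance is $O(HT^\epsilon)$ for every $\epsilon>0$ in case (a), and $O(H(\log T)^{2\kappa})$ in case (b).*

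**2.3. Two processes with the same marginal distributions.** One might hope to gain a power of $T$ by reproducing longer stretches of the process. The next theorem excludes this, even at customary levels.

**Theorem 2.2.** *Fix the lags, an integer $r>l_d$ and $0<\alpha_1<\alpha_2\le1/2$. There are two laws $\mathbb P_0,\mathbb P_1$ of bounded processes satisfying (A1) to (A4), with the same distribution of $(X_1,\dots,X_r)$, which have the following property. For every kernel and every bandwidth sequence satisfying (A5), there are $c>0$ and numbers $u_T$ such that, for all large $T$,*
$$\mathbb P_1(W_T>u_T)-\mathbb P_0(W_T>u_T)\ge c\,H\log T,$$
*and both probabilities lie in $(\alpha_1,\alpha_2)$.*

The two processes do not depend on $T$. Their difference can be far smaller than the available bounds for Gaussian approximation. We therefore derive it from an exact symmetry identity and the convexity of the norm. The exact power of $\log T$ between Theorems 2.1 and 2.2 remains open.

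## 3. Bootstrap schemes of finite order

Consider a true simple hypothesis $m=m_0$, so that the $\varepsilon_t$ are observed. A bootstrap scheme produces a distribution function $\widehat G_T$. The test rejects if $W_T>\widehat c_\alpha=\inf\{u:\widehat G_T(u)\ge1-\alpha\}$.

**3.1. A smoothed regression bootstrap.** Call the law $Q$ of a pair $(Y,\eta)$ *admissible* if $|\eta|\le L$, $E_Q(\eta\mid Y)=0$, and
$$E_Q[\eta^2;\,Y\in A]\le\int_A\big(v(z)+1/\log T\big)\,dz\quad\text{for all Borel sets }A\subseteq U.$$
Let $\Delta(Q)=|P-Q|(U\times\mathbb R)$.

**Theorem 3.1.** *Suppose that (A1) to (A5) hold. Then, uniformly in admissible $Q$,*
$$d_K(W_T^Q,W_T^P)=O\big((\Delta(Q)+T^{-1})L^\kappa\big).$$

To estimate $P$, let $\widehat p$ be the positive part of a kernel density estimate based on the pairs $(\underline X_t,\varepsilon_t)$. We use a compactly supported Lipschitz kernel of order $s$ and the bandwidth $T^{-1/(2s+d+1)}$. Restrict $\widehat p$ to $U\times[-L,L]$ and put $\mu(z)=\int e\,\widehat p(z,e)\,de$. Centre this measure by adding mass $|\mu(z)|\,dz$ at $e=-\operatorname{sign}\mu(z)$.

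If the total mass exceeds one, normalize it. Otherwise put the missing mass at a point $(z,0)$ with $z\notin U$. Call the result $\widehat Q$, and let $\widehat G_T$ be the conditional distribution function of $W_T^{\widehat Q}$ given the data.

**Corollary 3.1.** *Suppose that (A1) to (A5) hold with (A3)(b). Suppose also that the density of $P$ has bounded derivatives up to order $s\ge1$ on $U'\times\mathbb R$, for a neighbourhood $U'$ of $U$. Then*
$$\sup_{0<\alpha<1}\big|\mathbb P(W_T>\widehat c_\alpha)-\alpha\big|=O\big((H+T^{-s/(2s+d+1)})L^{\kappa+3}\big).$$

**3.2. A limit for schemes of any fixed order.** We say that a scheme has *order $r$* and *estimation error $\vartheta_T$* if
$$\mathbb P\Big(\sup_u|\widehat G_T(u)-G_T(u)|>\vartheta_T\Big)\le\vartheta_T,$$
where $G_T$ is nonrandom and depends on the process only through the law of $(X_1,\dots,X_r)$. A Markov chain of order $r-1$ run with the true initial and transition probabilities is an example with $\vartheta_T=0$.

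**Corollary 3.2.** *Fix the lags, $r$, $\alpha_1$ and $\alpha_2$ as in Theorem 2.2, and assume (A5). There are laws $\mathbb P_0,\mathbb P_1$ as in that theorem such that every scheme of order $r$ with $\vartheta_T=o(H\log T)$ under both laws satisfies, for large $T$,*
$$\max_{i=0,1}\ \sup_{\alpha_1<\alpha<\alpha_2}\big|\mathbb P_i(W_T>\widehat c_\alpha)-\alpha\big|\ge c\,H\log T.$$

The two processes satisfy the smoothness condition of Corollary 3.1 for every $s$. If $H\ge T^{-a}$ with $a<1/2$ and $s$ is large, both corollaries apply to the smoothed regression bootstrap. Its worst level error over these processes is then $H$ up to logarithms. We do not determine the estimation error of Neumann's nearest neighbour scheme.

## Appendix

Throughout, $T$ is large and $c,C$ are positive constants. A quantity is *negligible*, written $O(T^{-\infty})$, if it is $O(T^{-\lambda})$ for every $\lambda$, uniformly in the parameters at hand. Examples are $e^{-cL}$, $\beta(L-l_d)$ and $E[1+\varepsilon_t^2;|\varepsilon_t|>L]$. An event is negligible if its probability is.

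Write $w_z=w(\cdot,z)$, $|x|_h=\max_i|x_i|/h_i$ and $B(z)=\{x:|x-z|_h\le1\}$. Let $\mathcal X=T^{-6}\mathbb Z^d\cap[0,1]^d$ and $\|f\|=\max_{\mathcal X}|f|$. Since $h_i\ge T^{-1}$, outside a negligible event
$$\|S\|\le W_T\le\|S\|+T^{-3},\tag{A.1}$$
and likewise for $S^P$ and for $S^Q$ with admissible $Q$.

By (A4), $v$ is bounded above and away from zero on $U$. Put
$$\sigma^2(x)=T\int w(x,z)^2v(z)\,dz,\qquad \sigma^2=\max_{[0,1]^d}\sigma^2(x)\asymp N,\qquad \omega=\sqrt N/L,$$
$$\kappa_0=d/\nu+2,\qquad\kappa_1=\kappa_0+2d,\qquad u_0=\sigma\sqrt{2\log\big(1/(HL^{\kappa_0})\big)}.$$
Let $\mathcal E_z(f)$ be the event that $|f(x)|>u_0-4\omega$ for some $x\in\mathcal X\cap B(z)$.

A *mixed sum* is a function $V=\sum_{s\in I}e_sw_{z_s}$ with $I\subseteq\{1,\dots,T\}$. For some of the indices, $(z_s,e_s)=(\underline X_s,\varepsilon_s)$. The other pairs are independent of each other and of the process, and each has law $P$ or an admissible law.

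**Lemma A.1.** *Let $g$ be bounded by a fixed constant and vanish outside $B(x)\cup B(y)$, where $x,y\in[0,1]^d$. Put $\tau^2=T\int g^2v$. For the pairs of a mixed sum and $0\le u\le L\sqrt N$,*
$$\mathbb P\Big(\Big|\sum_se_sg(z_s)\Big|>u+\omega\Big)\le2\exp\Big(-\frac{u^2}{2\tau^2+CN/\log T}\Big)+O(T^{-\infty}).$$

**Proof.** Replace $e_s$ by $e_sI(|e_s|\le L)$ and centre the summands. The first change occurs with negligible probability and the second has negligible size. The new summands are bounded by $CL$ and have variance at most $\tau^2/T+CH/\log T$.

For $s<s'$, the vector $\underline X_{s'}$ depends only on variables later than $X_{s-l_d}$. By (A2), both lag vectors lie in $B(x)\cup B(y)$ with probability at most $CHh_d$. Hence distinct summands have covariance $O(L^2Hh_d)$.

Cut the time axis into alternating blocks of lengths $L^4$ and $L$. By the coupling lemma of Berbee (1979), the long block sums agree with independent copies outside an event of probability at most $T\beta(L-l_d)$. The same holds for the short block sums.

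The long block sums are bounded by $CL^5$, and their variances add up to at most
$$\tau^2+CN/\log T+CNL^6h_d\le\tau^2+C'N/\log T.$$
Since $L^5u\le N/\log T$, Bernstein's inequality gives the exponential term. The short block sums are bounded by $CL^2$ and have total variance $O(N/L^3)$. Their total exceeds $\omega/2$ in modulus with probability at most $2e^{-cL}$. □

**Lemma A.2.** *For every mixed sum $V$ and all $z,z'\in\mathbb R^d$,*
$$\mathbb P(\mathcal E_z(V))\le CHL^{\kappa_1},\qquad \mathbb P(\mathcal E_z(V)\cap\mathcal E_{z'}(V))\le CH^2L^{2\kappa_1}\ \text{ if }|z-z'|_h>4.$$

**Proof.** Apply Lemma A.1 to $g=(w(x,\cdot)-w(y,\cdot))/|x-y|_h$ with $u=L\sqrt N$. Outside a negligible event, $|V(x)-V(y)|\le2L\sqrt N|x-y|_h$ for all $x,y\in\mathcal X$. Take an $L^{-2}$-net of $\mathcal X\cap B(z)$ for $|\cdot|_h$, with $O(L^{2d})$ points. Then $\mathcal E_z(V)$ forces $|V(x)|>u_0-6\omega$ at a net point.

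We have $u_0^2/N=O(\log T)$ and $u_0\omega/N=O(1)$. Lemma A.1 therefore bounds the probability for one net point by $Ce^{-u_0^2/(2\sigma^2)}=CHL^{\kappa_0}$.

If $|z-z'|_h>4$, net points $x\in B(z)$ and $y\in B(z')$ have disjoint windows. Use $g=w(x,\cdot)\pm w(y,\cdot)$, for which $\tau^2\le2\sigma^2$, and $u=2u_0-13\omega$. This gives $CH^2L^{2\kappa_0}$ for each pair of net points. □

**Lemma A.3.** $\mathbb P(\|S^P\|\le u_0)=O(T^{-\infty})$.

**Proof.** By (A4), $\sigma^2(x)\ge\sigma^2(1-C/L)$ on some subcube of $[0,1]^d$ with side $L^{-1/\nu}$. It contains at least $cL^{-d/\nu}/H$ grid points with disjoint windows.

Truncate the errors as in Lemma A.1, and replace the sample size by a Poisson variable with mean $T$. This variable equals $T$ with probability at least $cT^{-1/2}$, so it suffices to treat the Poisson sample. The sums at the chosen points are now independent.

Each such sum $Z$ is compound Poisson, with jumps $O(L)$, negligible mean and variance $\tau^2=\sigma^2(1+O(1/L))$. For $s=u_0/\tau^2$ we have $\log Ee^{sZ}=s^2\tau^2/2+o(1)$. Under the law tilted by $e^{sZ}$, the variable $Z$ is again compound Poisson, with mean $u_0+O(L\log T)$ and variance $\tau^2(1+o(1))$.

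The Berry–Esseen theorem, whose error is $O(L/\sqrt N)$, shows that $(u_0,u_0+1/s]$ has tilted probability at least $c/\sqrt{\log T}$. Thus
$$\mathbb P(Z>u_0)\ge\frac{c\,e^{-u_0^2/(2\tau^2)}}{\sqrt{\log T}}\ge\frac{c'HL^{\kappa_0}}{\sqrt{\log T}}.$$
The probability that none of the sums exceeds $u_0$ is at most $\exp(-cL^2/\sqrt{\log T})$. □

Write $D_a\Phi(f)=\Phi(f+a)-\Phi(f)$. For a centred Gaussian vector $G$ indexed by $\mathcal X$, let $|a|_G$ be the least $A$ such that
$$|\lambda a(x)+\mu a(y)|^2\le A^2\operatorname{var}(\lambda G(x)+\mu G(y))\quad\text{for all }x,y\in\mathcal X,\ \lambda,\mu\in\mathbb R.$$

**Lemma A.4.** *Let all $G(x)$ have positive variance and put $\Phi(f)=\mathbb P(\|f+G\|\le u)$. Then, for all $f,a,b$ and $e\in\mathbb R$,*
$$|D_aD_b\Phi(f)|\le C|a|_G|b|_G\log T,\qquad |(D_{ea}-eD_a)\Phi(f)|\le C(e^2+|e|)|a|_G^2\log T.$$

**Proof.** We use the rank one case of inequality (2.3) in Fang et al. (2023, Lemma 2.2). Let $v_1,\dots,v_M$ be distinct unit vectors in $\mathbb R^M$, $M\ge3$, let $\Pi=\{y:v_j\cdot y\le c_j\text{ for all }j\}$, and let $\phi$ be the standard normal density. Then
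$$\Big|\int_\Pi\bar a^{\top}\nabla^2\phi(y)\,\bar b\,dy\Big|\le C\log M\,\max_v|v\cdot\bar a|\,\max_v|v\cdot\bar b|,\tag{A.2}$$
where $v$ runs over the unit vectors lying in the span of two of the $v_j$.

Write $\|f+G\|\le u$ as $M=2|\mathcal X|$ one-sided inequalities for $(G,-G)$. Add independent $N(0,\tau^2)$ variables to all $M$ coordinates. They then have the form $s_jv_j\cdot Z$, with $Z$ standard normal and linearly independent unit vectors $v_j$.

Define $\bar a$ by $(s_jv_j\cdot\bar a)_j=(a,-a)$, and $\bar b$ likewise. The added noise only increases variances, so the maxima in (A.2) are at most $|a|_G$ and $|b|_G$. Adding $sa+tb$ to $f$ translates the polytope by $-s\bar a-t\bar b$. Hence (A.2) bounds the second derivatives in $(s,t)$ everywhere. Apply Taylor's formula and let $\tau\to0$. The probabilities converge because no $G(x)$ has an atom. □

From now on $F(f)=I(\|f\|\le u)$ with $u\ge u_0$. Further, $A_n=\sum_{s\le n}\eta_sw_{Y_s}$, where the $(Y_s,\eta_s)$ are independent with law $P$ and independent of everything else.

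**Lemma A.5.** *Let $0\le n\le T$ and $\theta_n=L^9/((n+1)H)$. Uniformly in nonrandom $f,b,z,z',e,e'$ with $\|b\|\le\omega$ and $|e|,|e'|\le L$,*
$$|E\,D_{ew_z}D_{e'w_{z'}}F(A_n+f+b)|\le C\theta_n\,\mathbb P\big(\mathcal E_z(A_n+f)\cap\mathcal E_{z'}(A_n+f)\big)+O(T^{-\infty}),\tag{A.3}$$
$$|E\,(D_{ew_z}-eD_{w_z})F(A_n+f)|\le C\theta_n\,\mathbb P\big(\mathcal E_z(A_n+f)\big)+O(T^{-\infty}).\tag{A.4}$$
*Moreover,*
$$\sup_y\mathbb P(y\le\|S^P\|\le y+T^{-3})=O(T^{-3}).\tag{A.5}$$

**Proof.** (i) *Localization*

The increments in (A.3) and (A.4) have norm $O(L)=o(\omega)$, and $w_z$ vanishes outside $B(z)$. Hence both differences of $F$ vanish at every function whose modulus is at most $u-\omega$ on $\mathcal X\cap B(z)$. For (A.3) the same holds with $z'$. The differences are bounded by $2$ and $1+L$. This settles the case $nH<L^3$, where $\theta_n\ge L$. Assume now that $nH\ge L^3$.

(ii) *An inequality for two translates*

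For every $g=\lambda w(x,\cdot)+\mu w(y,\cdot)$ we claim that
$$\sup_zg(z)^2\le CH^{-1}\int g^2.\tag{A.6}$$
Rescale to $h_i=1$ and let $k$ be the product kernel. The functions $k_\pm=k\pm k(\cdot-t)$ are orthogonal, so it suffices to prove $\|k_\pm\|_\infty\le C\|k_\pm\|_2$ uniformly in $t$. For $|t|_\infty>2$ the supports are disjoint and this is clear.

For $|t|_\infty\le2$ the supports lie in a fixed cube, and $\int k_+=2$, $\int zk_-(z)\,dz=-t$. Thus $\|k_+\|_2\ge c$ and $\|k_-\|_2\ge c|t|$, while $\|k_+\|_\infty\le C$ and $\|k_-\|_\infty\le C|t|$.

(iii) *A Gaussian component*

Let $y_0$ be an interior point of $J$. By (A4), the law of $(\underline X_t,X_t)$ has a mixture component of weight $cL^{-2}$ which is $\mathrm{Unif}(U)\otimes N(y_0,L^{-4})$ conditioned on $U\times J$. Removing the conditioning costs a negligible amount in total variation. We may therefore write
$$A_n=A'+G,\qquad G=L^{-2}\sum_{s\in\mathcal I}\zeta_sw_{Y_s}.$$
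Here $\mathcal I$ is the set of indices drawn from this component. The $\zeta_s$ are independent standard normal variables, independent of $\mathcal H=\sigma(A',\mathcal I,Y_1,\dots,Y_n)$.

For distinct $x,y\in\mathcal X$, choose a basis $g_1,g_2$ of the span of $w(x,\cdot)$ and $w(y,\cdot)$ with $\int g_ig_j=H\delta_{ij}$. By (A.6), $|g_i|\le C$. The sum $\sum_{s\in\mathcal I}g_i(Y_s)g_j(Y_s)$ has mean $\bar n\delta_{ij}$ and variance $O(\bar n)$, where $\bar n\asymp nHL^{-2}\ge L$. By Bernstein's inequality it lies within $\bar n/4$ of its mean, for all $x,y,i,j$, outside a negligible event. Then, for all $g$ as in (ii) with $x,y\in\mathcal X$,
$$\operatorname{var}(\lambda G(x)+\mu G(y)\mid\mathcal H)\asymp nL^{-6}\int g^2.$$
Since $\lambda w_z(x)+\mu w_z(y)=g(z)$, inequality (A.6) gives, conditionally on $\mathcal H$,
$$\sup_z|w_z|_G^2\le\frac{CL^6}{nH},\qquad\operatorname{var}G(x)\asymp\frac{nH}{L^6}.\tag{A.7}$$
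In particular, $\{\|G\|>\omega\}$ is negligible.

(iv) *Conclusion*

Let $\Omega\in\mathcal H$ be the event that $|A'+f+b|$ exceeds $u-2\omega$ somewhere on $\mathcal X\cap B(z)$ and somewhere on $\mathcal X\cap B(z')$. By (i), the complement of $\Omega$ contributes a negligible amount to (A.3). On $\Omega$, Lemma A.4 and (A.7) bound the conditional expectation by $C\theta_n$. Finally, $\Omega\cap\{\|G\|\le\omega\}$ implies both events on the right of (A.3).

The proof of (A.4) is the same with one location. For (A.5), take $n=T$ and use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). It bounds the conditional probability by $CT^{-3}\sqrt{\log T}$ divided by the smallest standard deviation in (A.7). □

**Proof of Theorem 2.1.** (i) *Replacement of the summands*

Put $\xi_t=\varepsilon_tw_{\underline X_t}$, $\widetilde\xi_t=\eta_tw_{Y_t}$ and $R_t=\sum_{t<s\le T}\xi_s$. Then
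$$EF(S)-EF(S^P)=\sum_{t=1}^TE\,(D_{\xi_t}-D_{\widetilde\xi_t})F(A_{t-1}+R_t).\tag{A.8}$$
For $a\in\{\xi_t,\widetilde\xi_t\}$, telescoping gives
$$D_aF(A_{t-1}+R_t)=D_aF(A_{t-1}+R_{t+L})+\sum_{t<s\le(t+L)\wedge T}D_aD_{\xi_s}F(A_{t-1}+R_s).$$
The expectations of the first term for the two choices of $a$ differ by at most $2\beta(L-l_d)$.

(ii) *The second differences*

Let $z\in\{\underline X_t,Y_t\}$ be the location of $a$, let $z'=\underline X_s$, and put $V=A_{t-1}+R_{t+2L}$. Condition on the process and on $(Y_t,\eta_t)$. Outside a negligible event all errors involved are bounded by $L$, and then $\|R_s-R_{t+2L}\|\le CL^2\le\omega$. By (A.3),
$$|E\,D_aD_{\xi_s}F(A_{t-1}+R_s)|\le C\theta_{t-1}\mathbb P(\mathcal E_z(V)\cap\mathcal E_{z'}(V))+O(T^{-\infty}).$$
At the cost of $\beta(L-l_d)$ in the last probability, we may take $(z,z')$ independent of $V$.

We claim that $\mathbb P(|z-z'|_h\le4)\le CH$. For $z=Y_t$ this holds because $Y_t$ has a bounded density. For $z=\underline X_t$, consider the events $C_i=\{|X_{t-l_i}-X_{s-l_i}|\le4h_i\}$. The events $C_1,\dots,C_{i-1}$ and the variable $X_{s-l_i}$ are measurable with respect to $\sigma(X_j:j>t-l_i)$. Applying (A2) for $i=d,\dots,1$ proves the claim.

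Lemma A.2 now gives
$$\mathbb P(\mathcal E_z(V)\cap\mathcal E_{z'}(V))\le CH\cdot HL^{\kappa_1}+CH^2L^{2\kappa_1}.$$

(iii) *Summation*

The modulus of (A.8) is at most
$$C\sum_{t=1}^TL\cdot\frac{L^9}{tH}\cdot H^2L^{2\kappa_1}+O(T^{-\infty})\le CHL^{2\kappa_1+11}=CHL^\kappa.$$
This covers $u\ge u_0$. For $u<u_0$, both distribution functions are bounded by their values at $u_0$. These values are $O(HL^\kappa)$ by Lemma A.3 and the bound just proved. Finally, (A.1) and (A.5) carry the result from the grid to the cube. □

**Proof of Theorem 2.2.** (i) *The two processes*

Let $f$ be a smooth even density supported in $\{3\le|y|\le6\}$ and positive on $[4,5]$. Let $f_*$ be the density on $(4,5)$ proportional to $\exp(-1/((y-4)(5-y)))$. Under $f_*$, the score $\psi=-f_*'/f_*$ has mean zero and moments of all orders. Put
$$f_\rho(y,y')=f(y)f(y')+\rho f_*'(y)f_*'(y').$$
There is $\pi_0\in(0,1)$ such that, for all sufficiently small $\rho\ge0$,
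$$\pi_0\,f_*\otimes f_*\le f_\rho\le2f\otimes f.\tag{A.9}$$
Both marginals of $f_\rho$ equal $f$.

Let $q=\max(r,2l_d)$. A *segment* consists of $q$ consecutive times. Its position $l_d+1$ is a *response*, the positions $l_d+1-l_i$ are *design* positions, and the others are *fillers*. A *cycle* consists of two segments, followed with probability $1/2$ by one further filler.

Design values are uniform on $[-2,2]$ and fillers are uniform on $[3,4]$. The two responses of a cycle have joint density $f\otimes f$ under $\mathbb P_0$ and $f_\rho$ under $\mathbb P_1$. Everything else is independent. We concatenate independent cycles and take the stationary version. The constant $\rho>0$ is chosen in (iv).

The current cycle and the position within it form a regenerating Markov chain. Its cycle lengths $2q$ and $2q+1$ are bounded and coprime, so Doeblin's condition holds and (A1) follows. Given the pattern of positions and all other observations, each $X_t$ has a bounded density. This gives (A2). The process is bounded, which gives (A3)(b). Any $r$ consecutive times contain at most one response of each cycle, so the $r$-dimensional laws agree.

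Design positions of different segments are more than $l_d-l_1$ apart. Therefore $\underline X_t\in[-2,2]^d$ if and only if $t$ is a response time. On that cube, $p(z,y)=\lambda4^{-d}f(y)$ with $\lambda=2/(2q+1/2)$, and $m=0$. Thus (A4) holds with $U=[-1/2,3/2]^d$, and only responses contribute to $S$.

Condition on the pattern, which has the same law under $\mathbb P_0$ and $\mathbb P_1$. The times $1,\dots,T$ contain $k$ complete pairs of responses and at most two single ones. By Hoeffding's inequality, $|2k-\lambda T|\le T^{2/3}$ outside a negligible event. All estimates below are uniform over these patterns. Let $S_j$ be the sum in which the first $j$ pairs have density $f_\rho$ and the others have density $f\otimes f$. Write $\|\cdot\|_\infty$ for the supremum over $[0,1]^d$.

(ii) *The scale of the supremum*

Let $\Lambda(y)=\exp(-e^{-y})$. There are $a_T\asymp\sqrt{\log T/N}$ and $b_T$, not depending on the pattern, such that
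$$a_T(\|S_0\|_\infty-b_T)\longrightarrow\Lambda\quad\text{in distribution.}\tag{A.10}$$
This is a limit theorem of the type of Bickel and Rosenblatt (1973). We verify it in our setting.

For $n$ independent, identically distributed centred vectors in $\mathbb R^M$, with unit variances and coordinates bounded by $B$, the error of Gaussian approximation over rectangles is $O((B^2\log^7(Mn)/n)^{1/6})$ (Chernozhukov et al., 2017, Proposition 2.1). For $S_0$ on $\mathcal X$ we have $B^2/n=O(1/N)$, so this error tends to zero.

After rescaling, the approximating Gaussian field $\Gamma$ is stationary on $\prod_i[0,1/h_i]$, with correlation
$$\prod_i\frac{\int K(y)K(y+t_i)\,dy}{\int K^2}=1-c|t|^2+o(|t|^2).$$
The correlation has finite range and modulus less than one for $t\ne0$. The increments of $\Gamma$ have standard deviation $O(|t|)$, so restriction to the grid changes $\sup|\Gamma|$ by $O_P(T^{-4})$.

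For a fixed box $A$, Piterbarg (1996, Theorem 7.1) gives $\mathbb P(\sup_A\Gamma>u)\sim c|A|u^{d-1}e^{-u^2/2}$. By Borell's inequality, high values of both signs are exponentially less likely, so the constant doubles for $|\Gamma|$. Cut the domain into cubes of side $\ell$, separated by corridors of width $2$. The cubes are independent, and the remainder is covered by $O(1/(\ell H))+o(1/H)$ unit cubes.

Letting $T\to\infty$ and then $\ell\to\infty$ gives the Gumbel limit, at a location asymptotic to $\sqrt{2\log(1/H)}$ and with the reciprocal scale. The pattern changes the standard deviation of $S_0$ only by a factor $1+O(T^{-1/3})$. This proves (A.10).

(iii) *Changing one pair*

Fix $1\le j\le k$ and a bounded measurable functional $\mathcal G$. By (A.9), each pair other than the $j$th can be labelled, independently with probability $\pi_0$, so that labelled pairs have density $f_*\otimes f_*$. Give the $j$th pair this density too, and call the resulting sum $V$. Conditionally on the labels,
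$$V=R+\sum_{i=1}^ny_iw_i,\qquad w_i=w_{Z_i}.$$
Here $y_i\sim f_*$, $Z_i\sim\mathrm{Unif}[-2,2]^d$ and $R$ are all independent, and the indices $1,2$ belong to the $j$th pair. The variable $n/2-1$ is binomial with parameters $k-1$ and $\pi_0$.

Let $E'$ denote expectation given the labels. The function
$$\Psi(s_1,\dots,s_n)=E'\mathcal G\Big(V+\sum_is_iw_i\Big)$$
is symmetric, and it is smooth because $f_*$ is smooth. The form of $f_\rho$ gives the exact identity
$$E\mathcal G(S_j)-E\mathcal G(S_{j-1})=\rho\,E\,\partial_1\partial_2\Psi(0).\tag{A.11}$$
By symmetry,
$$n(n-1)\,\partial_1\partial_2\Psi(0)=E'\Big[\mathcal G(V)\sum_{i\ne i'}\psi(y_i)\psi(y_{i'})\Big]=\frac{d^2}{ds^2}\Psi(s,\dots,s)\Big|_{s=0}-\sum_i\partial_i^2\Psi(0).\tag{A.12}$$
The first equality and the Cauchy–Schwarz inequality give $|\partial_1\partial_2\Psi(0)|\le\sqrt2\,E\psi(y_1)^2\sup|\mathcal G|/(n-1)$. Since $E[1/(n-1)]\le1/(\pi_0k)$, summing (A.11) yields
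$$|E\mathcal G(S_j)-E\mathcal G(S_0)|\le C_1\rho\sup|\mathcal G|,\tag{A.13}$$
where $C_1$ depends only on $f$ and $f_*$.

(iv) *A test function*

Choose a smooth distribution function $g_0$ whose derivative has compact support in $\{y:\alpha_1<1-\Lambda(y)<\alpha_2\}$. This set lies in $(0,\infty)$, where $\Lambda''<0$. Hence
$$c_0=\int g_0''\,d\Lambda=-\int g_0'\Lambda''>0.$$
Fix $\rho>0$ so that (A.9) holds and $C_1\rho\sup|g_0''|\le c_0/4$. This choice involves neither the kernel nor the bandwidths.

Put $g(y)=g_0(a_T(y-b_T))$. The sums $V$ and $S_j$ can be coupled so that $\|V-S_j\|_\infty\le C$, and $a_T\to0$. Thus (A.10) and (A.13) give, uniformly in $j$,
$$Eg''(\|V\|_\infty)\ge c_0a_T^2/2.\tag{A.14}$$

(v) *Convexity*

Take $\mathcal G=g(\|\cdot\|_\infty)$. The event $n<\pi_0k$ is negligible and $\partial_1\partial_2\Psi(0)$ is bounded, so we may assume $n\asymp T$. Let $x^*$ be a measurably chosen maximizer of $|V|$, and let $\varsigma$ be the sign of $V(x^*)$. For every function $b$ and every real $s$,
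$$\|V+sb\|_\infty\ge\|V\|_\infty+s\varsigma b(x^*).\tag{A.15}$$
Apply this with $b=\bar w=\sum_iw_i$. Since $g$ is nondecreasing, taking symmetric second differences gives
$$\frac{d^2}{ds^2}\Psi(s,\dots,s)\Big|_{s=0}\ge E'\big[g''(\|V\|_\infty)\bar w(x^*)^2\big]=(n4^{-d}H)^2\big(E'g''(\|V\|_\infty)+o(a_T^2)\big).\tag{A.16}$$
The last step uses $\bar w(x)=n4^{-d}H(1+o(1))$ uniformly in $x$. This holds outside a negligible event, by Bernstein's inequality on $\mathcal X$ and the Lipschitz property. The same argument gives $E'\sup_x\sum_i|w_i(x)|\le CN$.

For the diagonal terms in (A.12), we have
$$\partial_i^2\Psi(0)=\frac d{ds}E'\big[\psi(y_i)\,g(\|V+sw_i\|_\infty)\big]\Big|_{s=0}.$$
The convex function $s\mapsto\|V+sw_i\|_\infty$ is almost surely differentiable at zero, because $y_i$ has a density. By (A.15) its derivative is $\varsigma w_i(x^*)$. Dominated convergence and independence give
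$$\Big|\sum_i\partial_i^2\Psi(0)\Big|\le Ca_T\;E'\max_i|\psi(y_i)|\;E'\sup_x\sum_i|w_i(x)|\le Ca_TN^{5/4}=o(N^2a_T^2).\tag{A.17}$$
Here $E'\max_i|\psi(y_i)|\le CN^{1/4}$, since the score has all moments and $N\ge T^\delta$.

By (A.11), (A.12), (A.14), (A.16) and (A.17), each change of a pair raises $E\mathcal G$ by at least $cH^2a_T^2$. Sum over the $k\asymp T$ pairs and average over the pattern. This gives
$$\int g'(u)\big[\mathbb P_1(W_T>u)-\mathbb P_0(W_T>u)\big]du\ge cTH^2a_T^2\ge c'H\log T.$$
As $g'$ is a probability density, the asserted inequality holds at some $u_T$ in its support. By (A.10), $\mathbb P_0(W_T>u_T)$ eventually stays in a compact subset of $(\alpha_1,\alpha_2)$. The two processes have the same $P$, so by Theorem 2.1 the same is true under $\mathbb P_1$. □

**Proof of Proposition 2.1.** The process consists of $d+1$ interlaced independent Gaussian AR(1) chains, each of which is reversible. This gives (A1) to (A4) and $m=0$. Let $\pi$ be the density of $X_0$, and put $\xi_t=w(x,\underline X_t)X_t$. The variables $X_{-d},\dots,X_0$ are independent, and $X_1=\frac12X_{-d}+\zeta_1$. Hence
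$$E\xi_0\xi_1\sim\tfrac12\,\pi(1)^{d+1}\Big(\int K^2\Big)^{d-1}h^{d+1}.$$
For $s\ge2$, the two windows constrain at least $d+2$ different variables. Truncation and (A2) give $|E\xi_0\xi_s|\le CL^2h^{d+2}$. By mixing, the sum over $s>L$ is negligible. Therefore $ES(x)^2-ES^P(x)^2\ge cNh$.

By Lemma A.1 and the Cauchy–Schwarz inequality, values above $2L\sqrt N$ contribute a negligible amount to these second moments. Their difference is thus at most $4L^2N\,d_K(|S(x)|,|S^P(x)|)+O(T^{-\infty})$. □

**Proof of Theorem 3.1.** Use (A.8) with the $\xi_t$ formed from independent pairs with law $Q$. Its $t$th term is
$$\int\chi(z,e)\,d(Q-P),\qquad\chi(z,e)=E\,D_{ew_z}F(A_{t-1}+R_t).$$
The function $\chi$ vanishes for $z\notin U$. Both laws have conditional mean zero, so we may subtract $e\chi(z,1)$ from the integrand. For $|e|\le L$, (A.4) and Lemma A.2 give
$$|\chi(z,e)-e\chi(z,1)|\le CL^{\kappa_1+9}/t.$$
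For $|e|>L$ the left side is at most $1+|e|$, and its integral is negligible. Summation over $t$ gives $C\Delta(Q)L^\kappa+O(T^{-\infty})$. Conclude with Lemma A.3, (A.1) and (A.5), as for Theorem 2.1. □

**Proof of Corollary 3.1.** Put $\delta_T=LT^{-s/(2s+d+1)}$. The bias of the density estimate on $U\times[-L,L]$ is $O(\delta_T)$. For its stochastic error, split the sample into $L$ subsequences with spacing $L$, and apply Berbee's lemma and Bernstein's inequality on a polynomially fine grid. This gives the uniform bound $O(\delta_T)$ outside a negligible event.

Writing $p_\varepsilon$ for the density of $P$, we then have
$$|\mu(z)|\le CL^2\delta_T+\int_{|e|>L}|e|\,p_\varepsilon(z,e)\,de.$$
The last integral is at most the second moment removed by the truncation. After centring, the second moment density is therefore at most $v+CL^3\delta_T$, and normalization cannot increase it. Thus $\widehat Q$ is admissible, and $\Delta(\widehat Q)=O(L^2\delta_T)$. By Theorem 3.1, the scheme has order $l_d+1$ and estimation error $O(\delta_TL^{\kappa+2})$.

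By Theorem 2.1, outside a negligible event $\widehat G_T$ is within $\epsilon=C(HL^\kappa+\delta_TL^{\kappa+2})$ of the distribution function of $W_T$. Then $\widehat c_\alpha$ lies between the quantiles of $W_T$ of orders $1-\alpha\pm\epsilon$. By Theorem 2.1, (A.1) and (A.5), every atom of $W_T$ has mass $O(\epsilon)$. The assertion follows. □

**Proof of Corollary 3.2.** Apply Theorem 2.2 to an interval whose closure lies in $(\alpha_1,\alpha_2)$. Let $D$ be the difference of the two probabilities at $u_T$, and let $\bar\alpha$ be their average.

If $G_T(u_T)\ge1-\bar\alpha$, take $\alpha=\bar\alpha+\vartheta_T$. Then $\widehat c_\alpha\le u_T$ with probability at least $1-\vartheta_T$, so
$$\mathbb P_1(W_T>\widehat c_\alpha)\ge\alpha+D/2-2\vartheta_T.$$
Otherwise take $\alpha=\bar\alpha-\vartheta_T$. Then $\widehat c_\alpha>u_T$ with probability at least $1-\vartheta_T$, so
$$\mathbb P_0(W_T>\widehat c_\alpha)\le\alpha-D/2+2\vartheta_T.$$
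Since $D\ge cH\log T$ and $\vartheta_T=o(H\log T)$, the assertion holds in both cases. □

## References

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442–2485.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* **35**, 502–516.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

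Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonpar. Statist.* **6**, 115–142.

Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17**, 1217–1241.

Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38**, 2388–2421.

Lopes, M. E. (2022). Central limit theorem and bootstrap approximation in high dimensions: near $1/\sqrt n$ rates via implicit smoothing. *Ann. Statist.* **50**, 2492–2513.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

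Neumann, M. H. (1997). On robustness of model-based bootstrap schemes in nonparametric time series analysis. Discussion Paper, SFB 373, Humboldt University, Berlin.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26**, 2014–2048.

Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26**, 1570–1613.

Paparoditis, E. and Politis, D. N. (2001). A Markovian local resampling scheme for nonparametric estimators in time series analysis. *Econometric Theory* **17**, 540–566.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society, Providence.

Robinson, P. M. (1983). Nonparametric estimators for time series. *J. Time Ser. Anal.* **4**, 185–207.
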